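# Descent in the Local Metric: A Short Convergence Proof for FedMIX-P

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated clients that precondition their gradients differently can produce a biased global update. Liu (2026) proved that FedMIX-P, which blends each local preconditioner with a shared one, satisfies a nonconvex stationarity bound whose bias term is quadratic in the mixing weight. We give a shorter proof, consisting of one deterministic descent lemma and one conditional expectation. The argument measures each local step in the metric of the operator applied at that step. This produces a negative square that absorbs the gradient-dependent part of both the client displacement and the curvature error, so no drift inequality has to be solved. The same proof covers FedMIX-P and its baseline FedPO, with predictable or sample-dependent operators, and recovers the original explicit constants. It also enlarges the stepsize range and reduces the trajectory term, each by at least the condition number of the preconditioners.

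## 1 Introduction

Adaptive preconditioners let federated clients make more progress between communications. They also complicate the analysis, because the applied operator varies with the client, the step, and possibly the current sample. FedMIX-P (Liu, 2026) limits this variation by giving weight $\lambda$ to the local preconditioner and weight $1-\lambda$ to a shared reference. Its main guarantee, Theorem 5.7 of that paper, bounds the average expected squared gradient norm over $R$ rounds and yields the rate $O(R^{-1/2})$.

The original proof treats a round as a biased gradient step. It first solves a self-bounding inequality for the client displacement. It then bounds the bias and the second moment of the server direction by affine functions of $\|\nabla f(x)\|^2$. Finally, it imposes smallness conditions so that these multiples of $\|\nabla f(x)\|^2$ do not overwhelm the descent. A second decomposition handles sample-dependent operators.

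None of these comparisons with $\|\nabla f(x)\|^2$ is needed. Let $x$ be the server model and $g=\nabla f(x)$. For a local iterate $y$ of client $i$, consider the corrected gradient
$$
w=g+\nabla f_i(y)-\nabla f_i(x).
$$
If $H$ is the operator applied at $y$ and $\|v\|_H^2=\langle v,Hv\rangle$, then
$$
2\langle g,Hw\rangle=\|g\|_H^2+\|w\|_H^2-\|w-g\|_H^2. \tag{1}
$$
The first term gives descent. The second pays for all the motion that $w$ causes, on the clients and at the server. The rest of the stochastic gradient is heterogeneity plus noise, whose second moment is bounded by assumption. Since (1) is an algebraic identity, it does not matter how $H$ was chosen.

This note makes two contributions.

- **A single short argument.** One pathwise lemma replaces the displacement lemma, the gradient-dependent bias bounds, and the second-moment bound for the server direction. Both algorithms and both kinds of operator are handled together.
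- **The full theorem under one condition.** Suppose the operators have spectrum in $[m,M]$, and let $u$ be the local stepsize times the number of local steps. For model averaging, $LMu\le 2/5$ suffices. The original proof uses three conditions, which force $LMu\le m/(8M)$. Our bound is never larger than the original one.

## 2 Related Work

**Local methods and client drift.** Analyses of heterogeneous FedAvg usually contain a separate lemma that bounds client drift in terms of the global gradient (Karimireddy et al., 2020; Yang et al., 2021; Wang et al., 2026). For identical clients without preconditioning, Zhou and Cong (2018) use the Euclidean form of (1) at each local step and cancel the displacement against the negative squares. Fradin et al. (2025) use a descent lemma of the same form. Our cancellation comes from this line of work. The vector $w$ is the control-variate direction of SVRG (Johnson and Zhang, 2013) and SCAFFOLD (Karimireddy et al., 2020). Here it appears only in the analysis.

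**Biased gradient methods.** Ajalloeian and Stich (2020) analyze SGD when the squared bias is at most an affine function of the squared gradient norm. A result of this kind could replace the final step of the original proof. Verifying its hypotheses would still require the displacement and bias estimates.

**Preconditioning on clients.** Wang et al. (2021) show that local adaptivity can create a bias that survives vanishing stepsizes. Chezhegov et al. (2024) study local methods with a scaling matrix distributed by the server. The algorithms, assumptions, and target theorem of this note are those of Liu (2026), whose proof is the only earlier one we know.

We keep three elementary calculations from that proof and derive them again below: an index shift, a Cauchy–Schwarz bound for operator mismatch, and a variance computation. Liu's treatment of FedPO also leaves the applied operators acting on $\nabla f(x)$, which avoids a small-drift condition. We use this idea too. That variant still needs the displacement lemma and all three stepsize conditions. Our addition is to apply (1) to the corrected gradient in each step's own metric.

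## 3 The Algorithms

### 3.1 Setting

The objective is $f=\frac1N\sum_{i=1}^N f_i$ on $\mathbb R^d$. In round $r$, a set $\mathcal S_r$ of $S$ clients takes $K$ local steps with stepsize $\eta>0$. We write $u=K\eta$, and $\operatorname{avg}$ denotes the mean over the $SK$ pairs $(i,k)$ with $i\in\mathcal S_r$ and $0\le k<K$.

### 3.2 Local and Server Updates

Given stochastic gradients $g_i^{r,k}$ and a server stepsize $\gamma>0$, both algorithms run
$$
x_i^{r,0}=x^r,\qquad
x_i^{r,k+1}=x_i^{r,k}-\eta H_i^{r,k}g_i^{r,k},\qquad
x^{r+1}=x^r-\gamma\operatorname{avg}H_i^{r,k}g_i^{r,k}. \tag{2}
$$
The choice $\gamma=u$ is model averaging, the case analyzed by Liu (2026). Each client holds a preconditioner $P_i^{r,k}$, and $P^r$ is a common reference.

- **FedPO** applies $H_i^{r,k}=P_i^{r,k}$. The reference serves only the analysis.
- **FedMIX-P** resets $P_i^{r,0}=P^r$ and applies $H_i^{r,k}=(1-\lambda)P^r+\lambda P_i^{r,k}$, with $\lambda\in[0,1]$.

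The rules that update $P_i^{r,k}$ and $P^r$ enter only through the assumptions below.

## 4 Theoretical Analysis

Let $\mathcal F_r$ be the history before round $r$. As in Liu (2026), the mini-batches of a round are revealed one at a time in a fixed order. Let $\mathcal H_{r,i,k}$ be everything known just before mini-batch $(i,k)$ is revealed, including $\mathcal F_r$ and $\mathcal S_r$.

**Assumption 4.1 (Objective).** Every $\nabla f_i$ is $L$-Lipschitz, $f\ge f_*>-\infty$, and $x^0$ is deterministic.

**Assumption 4.2 (Sampling).** Given $\mathcal F_r$, the set $\mathcal S_r$ is uniform among subsets of size $S$. Given $\mathcal H_{r,i,k}$, the noise $\varepsilon_i^{r,k}=g_i^{r,k}-\nabla f_i(x_i^{r,k})$ has mean zero and second moment at most $\sigma^2$.

**Assumption 4.3 (Heterogeneity).** $\frac1N\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma_g^2$ for all $x$.

**Assumption 4.4 (Spectrum).** Almost surely, $P^r$ and $P_i^{r,k}$ are symmetric with eigenvalues in $[m,M]\subset(0,\infty)$. The reference $P^r$ is $\mathcal F_r$-measurable.

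**Assumption 4.5 (State drift).** For a constant $\bar D_P$ and all $r$, almost surely
$$
\frac1{SK}\sum_{i\in\mathcal S_r}\sum_{k=1}^{K}\|P_i^{r,k}-P^r\|_{\rm op}^2\le\bar D_P.
$$

**Notation.** Put $\chi=0$ if every $H_i^{r,k}$ is predictable, that is, $\mathcal H_{r,i,k}$-measurable. Otherwise put $\chi=1$. Let $\rho_S=\frac{N-S}{S(N-1)}$, with $\rho_S=0$ when $N=1$, and let
$$
\Delta=f(x^0)-f_*,\qquad
\mathcal G_R=\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(x^r)\|^2,
$$
$$
V=M^2\Big(\frac{\sigma^2}{SK}+\rho_S\sigma_g^2\Big),\qquad
B=\sigma_g^2+\sigma^2,\qquad
B_\chi=\sigma_g^2+\chi\sigma^2.
$$
The two algorithms differ only in the constant
$$
D=\begin{cases}\bar D_P+(M-m)^2/K&\text{for FedPO},\\ \lambda^2\bar D_P&\text{for FedMIX-P}.\end{cases}
$$

**Theorem 4.6 (Stationarity of FedPO and FedMIX-P).** *Let Assumptions 4.1–4.5 hold, and suppose that*
$$
2LM\gamma+L^2M^2u^2\le1. \tag{3}
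$$
*Then, for every $R\ge1$,*
$$
\boxed{\;\mathcal G_R\le
\frac{4\Delta}{m\gamma R}
+\frac{8L\gamma}{m}\,(V+DB_\chi)
+\frac{2L^2M^3u^2}{m}\,B
+\frac{4D}{m^2}\,B_\chi.\;} \tag{4}
$$

**Corollary 4.7 (The FedMIX-P bound and rate).** *Under Assumptions 4.1–4.5, FedMIX-P with $\gamma=u$ and $LMu\le2/5$ satisfies*
$$
\mathcal G_R\le
\frac{4\Delta}{muR}+\frac{8Lu}{m}V+\frac{2L^2M^3u^2}{m}B+\frac{8\lambda^2\bar D_P}{m^2}B_\chi .
$$
*If $u$ and $\lambda$ are $\Theta(R^{-1/2})$ and the other parameters are fixed, then $\mathcal G_R=O(R^{-1/2})$.*

Appendix A contains the complete proofs.

**Recovery of the original statements.** Theorems 5.6 and 5.7 of Liu (2026) are made explicit in that paper's appendix. For both algorithms and both values of $\chi$, the bound there takes $\gamma=u$ and reads, in our notation,
$$
\mathcal G_R\le\frac{4\Delta}{muR}+\frac{8Lu}{m}(V+\beta)+\frac{2\beta}{m^2},
\qquad
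\beta=(2+\chi)\big[L^2M^4u^2(4\sigma_g^2+2\sigma^2)+DB_\chi\big]. \tag{5}
$$
In every case, one of its three hypotheses is $Lu(M^2+2a)\le m/8$ for a certain $a\ge0$. This gives $LMu\le m/(8M)\le1/8$, so (3) holds.

Moreover, $\beta\ge4L^2M^4u^2B+2DB_\chi$ and $m\le M$. Hence the second term of (4) is at most the second term of (5), and the last two terms of (4) sum to at most $2\beta/m^2$. Theorem 4.6 therefore implies all four explicit bounds, constants included.

**Scope.** Theorem 4.6 places no smallness requirement on $\lambda^2\bar D_P$ and allows $\gamma\ne u$. For model averaging, its stepsize range is optimal up to a numerical factor. Indeed, take $N=K=1$, $\sigma=0$, $f(x)=Lx^2/2$, and all preconditioners equal to $M$. Then $x^{r+1}=(1-LMu)x^r$, which diverges from any $x^0\neq0$ once $LMu>2$. Like the original result, the theorem concerns linear positive-definite operators and does not cover momentum, clipping, or orthogonalization.

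## 5 Conclusion

The FedMIX-P guarantee follows from expanding one square in the metric of each applied preconditioner. The local trajectories are then handled deterministically. Probability is needed only for the first two moments of the heterogeneity and noise.

## A Proof of the Stationarity Bound

**Conventions.** The only result we quote is the smoothness inequality $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$, valid when $\nabla f$ is $L$-Lipschitz (Nesterov, 2004, Lemma 1.2.3).

Fix a round and drop the index $r$. Write $x^+=x^{r+1}$, $g=\nabla f(x)$, and $h_i=\nabla f_i(x)-g$. Split each stochastic gradient as
$$
g_i^k=w+z,\qquad
w=g+\nabla f_i(x_i^k)-\nabla f_i(x),\qquad
z=h_i+\varepsilon,
$$
where we suppress the indices $(i,k)$ on $w$, $z$, $\varepsilon$, and $H$. Set $e=\operatorname{avg}Hz$. For both algorithms, Assumption 4.4 gives $mI\preceq H\preceq MI$.

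**Lemma A.1 (Pathwise descent).** *Under Assumptions 4.1 and 4.4 and condition (3),*
$$
f(x^+)\le f(x)-\frac{m\gamma}{2}\|g\|^2-\gamma\langle g,e\rangle+L\gamma^2\|e\|^2+\frac{\gamma L^2M^3u^2}{2}\operatorname{avg}\|z\|^2 .
$$

*Proof.* Let $W=\operatorname{avg}\|Hw\|^2$. Since $x^+=x-\gamma(\operatorname{avg}Hw+e)$, smoothness and Jensen's inequality give
$$
f(x^+)\le f(x)-\gamma\operatorname{avg}\langle g,Hw\rangle-\gamma\langle g,e\rangle+L\gamma^2\big(W+\|e\|^2\big). \tag{6}
$$
Identity (1), together with $H^2\preceq MH$ and $\|w-g\|\le L\|x_i^k-x\|$, gives
$$
2\langle g,Hw\rangle\ge m\|g\|^2+\frac1M\|Hw\|^2-ML^2\|x_i^k-x\|^2. \tag{7}
$$
By (2) and Cauchy–Schwarz, $\|x_i^k-x\|^2\le k\eta^2\sum_{j<K}\|H_i^jg_i^j\|^2$. The mean value of $k$ is below $K/2$, so
$$
\operatorname{avg}\|x_i^k-x\|^2\le\frac{u^2}{2}\operatorname{avg}\|Hw+Hz\|^2\le u^2\big(W+M^2\operatorname{avg}\|z\|^2\big). \tag{8}
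$$
Insert (7) and (8) into (6). The coefficient of $W$ is
$$
-\frac{\gamma}{2M}\big(1-2LM\gamma-L^2M^2u^2\big)\le0,
$$
and the remaining terms are those in the statement. ∎

**Proof of Theorem 4.6.** Write $\mathbb E_r=\mathbb E[\,\cdot\mid\mathcal F_r]$. Each $h_i$ is known before the noise is drawn, and clients are sampled uniformly. Assumptions 4.2 and 4.3 therefore give
$$
\mathbb E_r\operatorname{avg}\|z\|^2\le B,\qquad
\mathbb E_r\operatorname{avg}\|h_i+\chi\varepsilon\|^2\le B_\chi. \tag{9}
$$
Let $T=H$ if $\chi=0$ and $T=P$ if $\chi=1$. In either case $T$ is predictable and $\|T\|_{\rm op}\le M$. With $\bar h=\frac1S\sum_{i\in\mathcal S}h_i$, we have
$$
e=b+n,\qquad
b=\operatorname{avg}\,(H-P)(h_i+\chi\varepsilon),\qquad
n=P\bar h+\operatorname{avg}T\varepsilon .
$$

*The term $b$.* Almost surely, $\operatorname{avg}\|H-P\|_{\rm op}^2\le D$. Indeed, Assumption 4.5 covers the terms with $k\ge1$, with a factor $\lambda^2$ for FedMIX-P. Each term with $k=0$ is zero for FedMIX-P and at most $(M-m)^2$ for FedPO. Cauchy–Schwarz and (9) now give $\mathbb E_r\|b\|^2\le DB_\chi$.

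*The term $n$.* Let $s^2=\frac1N\sum_i\|h_i\|^2\le\sigma_g^2$. Because $\sum_ih_i=0$, we have $\mathbb E_r\bar h=0$. For the same reason, when $N>1$ the mean of $\langle h_i,h_j\rangle$ over pairs $i\ne j$ is $-s^2/(N-1)$, and so
$$
\mathbb E_r\|\bar h\|^2=\frac{s^2}{S}\Big(1-\frac{S-1}{N-1}\Big)\le\rho_S\sigma_g^2 .
$$
When $N=1$, $\bar h=0$. The vector $P\bar h$, followed by the $SK$ vectors $T\varepsilon/(SK)$ in the order revealed, is a martingale difference sequence. Second moments add, so $\mathbb E_rn=0$ and $\mathbb E_r\|n\|^2\le V$.

*Summation.* By Young's inequality and these two estimates,
$$
-\mathbb E_r\langle g,e\rangle=-\mathbb E_r\langle g,b\rangle\le\frac m4\|g\|^2+\frac{DB_\chi}{m},
\qquad
\mathbb E_r\|e\|^2\le2(V+DB_\chi).
$$
Taking $\mathbb E_r$ in Lemma A.1 and using (9) yields
$$
\mathbb E_rf(x^{r+1})+\frac{m\gamma}{4}\|\nabla f(x^r)\|^2
\le f(x^r)+2L\gamma^2(V+DB_\chi)+\frac{\gamma L^2M^3u^2}{2}B+\frac{\gamma D}{m}B_\chi .
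$$
Since $f\ge f_*$, induction on $r$ shows that every term is integrable. Take expectations, sum over $0\le r<R$, use $f(x^R)\ge f_*$, and divide by $m\gamma R/4$. This gives (4). ∎

**Proof of Corollary 4.7.** Condition (3) holds because $\frac45+\frac4{25}<1$. Also $8Lu/m\le4/(mM)\le4/m^2$, so (4) gives the displayed bound. Under the stated schedule, $LMu\le2/5$ for all large $R$. The first two terms of the bound are then $O(R^{-1/2})$ and the last two are $O(R^{-1})$. ∎
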